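# One Edge-Private Graph for All Lipschitz Mean-Aggregation Networks of a Given Depth: The Optimal Rate on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that reconstructs a graph under edge local differential privacy (LDP) hopes that graph neural networks (GNNs) will behave on the reconstruction as they do on the original. We prove a guarantee of this kind. Consider any graph with $n$ nodes, average degree $d$, and public features of Gaussian width $w$. We give an interactive $\epsilon$-edge LDP protocol that outputs one simple graph serving all depth-$L$ mean-aggregation networks with 1-Lipschitz maps, whatever their hidden dimensions. The expected worst-case error over these networks, in degree-weighted root mean square, is at most $C^Lw(1/\sqrt{\epsilon d}+1/\sqrt{\ln n})$ for an absolute constant $C$. For fixed $L$ and $\epsilon$, large $d$, and $\epsilon d\le\ln n$, the rate $w/\sqrt{\epsilon d}$ is minimax optimal, even against a trusted curator who serves one known network. Every one-round protocol has constant worst-case error on two-layer networks once $n$ is large in terms of $d$ and $\epsilon$. Our protocol uses many rounds, and we do not bound its running time.

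**Keywords:** Graph neural network · Local differential privacy · Synthetic graph.

## 1 Introduction

GNNs predict by passing messages along links, and links are often the most sensitive part of a data set. Under edge LDP, users randomize their neighbor lists before the server sees anything. The usual design is to reconstruct a graph from these reports once, and then train, tune and compare models on it at no further privacy cost [9, 19, 20, 22].

Consider a contact network with public profiles and a few hundred private contacts per user. The server must collect the topology before it knows which model it will use. The trained model will also depend on the noise in the reconstruction. A useful guarantee must therefore hold for all models at once, and it must survive when the population grows while the degrees stay fixed.

HPGR, by Xie et al. [19], uses the public information to guide collection. The server groups nodes by label, asks each node for a noisy count of its neighbors in each group, and fits a block model. Its analysis controls the density and the class-to-class edge counts. The behavior of GNNs on the result is evaluated only experimentally.

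We show that degree-vector queries, when chosen adaptively, give the missing guarantee at the optimal rate. A node cannot describe its neighborhood accurately for every network. It suffices, however, that for every network most nodes are accurate. Our server questions the nodes in batches. It uses ordinary degree vectors to learn which networks the current estimates serve worst, and it asks the next batch a soft degree-vector query aimed at those networks. Two facts make this affordable: a mixture of networks is again a network, and message passing increases Gaussian width by only a constant factor per layer.

Our contributions are as follows.

- **A universal reconstruction.** We construct one graph that approximates all Lipschitz mean-aggregation networks of a given depth (Theorem 2). We assume no homophily, random graph model or degree bound. For fixed depth and $\epsilon d\le\ln n$, the error is $O(w/\sqrt{\epsilon d})$, with no dependence on $n$ or on hidden dimensions. For one-hot labels in $c$ classes this is $O(\sqrt{\ln c/(\epsilon d)})$.
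- **A matching lower bound.** For fixed $\epsilon$ and large $d$ and $n$, this rate is optimal in the worst case over features, even in the central model. With binary features and depth at least three, it remains optimal up to a factor $O(\ln^2(\epsilon d))$ (Theorem 3).
- **The need for interaction.** If $n\ge110d^2e^{4\epsilon d}$, every one-round protocol, including HPGR and Blink [22], has worst-case error at least $1/70$ on a two-layer network (Theorem 4).

## 2 PRELIMINARY

### 2.1 Problem statement

Let $G$ be a simple undirected graph on $[n]$, with degrees $d_i$ and average degree $\bar d>0$. The server knows a feature vector $x_i$ for each node, which may include labels or pseudo labels. Node $i$ holds its neighbor set $\mathcal N(i)$. Norms are Euclidean unless marked otherwise. In bounds, $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Edge LDP [14]).** A randomizer is $\epsilon$-edge LDP if adding or removing one neighbor changes the probability of any output event by a factor of at most $e^\epsilon$. In an interactive protocol, each message comes from such a randomizer with fresh coins, chosen using the features and all earlier messages. The protocol is $\epsilon$-edge LDP if the budgets of each node's messages sum to at most $\epsilon$.

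An edge has two endpoints, so the output of such a protocol is $2\epsilon$-differentially private with respect to one edge of $G$.

### 2.2 Message-passing networks

A *depth-$L$ network* consists of 1-Lipschitz maps $\psi_l,\phi_l$, for $1\le l\le L$, between Euclidean spaces of arbitrary finite dimensions. Following [7], it computes

$$h_i^0=x_i,\qquad h_i^l=\phi_l\Big(h_i^{l-1},\ \frac1{d_i}\sum_{j\in\mathcal N(i)}\psi_l(h_i^{l-1},h_j^{l-1})\Big).$$

An isolated node averages over itself alone. Our utility metric is

$$\operatorname{err}_L(G,\hat G)=\sup_{\text{networks}}\Big(\frac1{n\bar d}\sum_i d_i\,\|h_i^L(G)-h_i^L(\hat G)\|^2\Big)^{1/2}.\tag{1}$$

It is nondecreasing in $L$, since a layer may be the identity.

If the maps are $\Lambda$-Lipschitz with $\Lambda\ge1$, rescaling the layers shows that the error is at most $\Lambda^{2L}$ times (1). This covers GraphSAGE with mean aggregation. It also covers attention over neighbors with bounded Lipschitz logits and values, which is a ratio of two averages. Sum and max aggregation are not covered.

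### 2.3 Gaussian width

The Gaussian width of a bounded set is $w(Q)=\mathbb E\sup_{q\in Q}\langle g,q\rangle$, where $g$ is a standard Gaussian vector. We write $w=w(\{x_1,\dots,x_n\})$. Features in the unit ball of $\mathbb R^k$ have $w\le\sqrt k$. One-hot features in $k$ classes have $w\le\sqrt{2\ln k}$.

We use five known facts. The first three are in [18, Chapter 7].

- **(W1)** Width is unchanged by translation and by taking convex hulls. Also $w(Q\times Q')=w(Q)+w(Q')$, $w(Q-Q)=2w(Q)$, and $\operatorname{diam}Q\le3w(Q)$.
- **(W2, Sudakov–Fernique)** A 1-Lipschitz map does not increase width.
- **(W3, Sudakov)** If $w(Q)\le1$, then $Q$ contains a $\theta$-net of size at most $\exp(C_0/\theta^2)$. We fix such a constant $C_0\ge2$.
- **(W4, [11])** If $\Gamma$ has $B$ rows and independent $N(0,1/B)$ entries, then $\mathbb E\sup_{y\in Q-Q}\big|\|\Gamma y\|-\|y\|\big|\le Cw(Q)/\sqrt B$.
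- **(W5, Urysohn [17])** A compact convex $Y\subset\mathbb R^B$ satisfies $\operatorname{vol}Y\le(\mathbb E_u\sup_{y\in Y}\langle u,y\rangle)^B\operatorname{vol}\mathbb B$. Here $\mathbb B$ is the unit ball and $u$ is uniform on its boundary.

### 2.4 Layered block models

A *layered block model* is a sequence of node colorings $\kappa_0,\dots,\kappa_L$. The colors that occur in $\kappa_l$ are numbered $1,\dots,K_l$. Each color of $\kappa_0$ has a representative among the feature vectors. For $l\ge1$, the color $\kappa_l(i)$ stands for the pair $(\kappa_{l-1}(i),p_i^l)$. Here $p_i^l$ lies in the probability simplex $\Delta_{K_{l-1}}$ and estimates the color distribution of $i$'s neighbors.

A network can be run on this model. Let $z_i^0$ be the representative of $\kappa_0(i)$, and put

$$z_i^l=\phi_l\Big(z_i^{l-1},\ \sum_k p_i^l(k)\,\psi_l\big(z_i^{l-1},z^{l-1}(k)\big)\Big),$$

where $z^{l-1}(k)$ is the common value of $z^{l-1}$ on color $k$.

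**Lemma 1.** *For each network there are sets $H_l$ with $w(H_l)\le3^lw$ that contain its layer-$l$ embeddings on every graph and every layered block model.*

*Proof.* Take $H_0=\{x_1,\dots,x_n\}$ and $H_l=\phi_l\big(H_{l-1}\times\operatorname{conv}\psi_l(H_{l-1}\times H_{l-1})\big)$. Containment follows by induction. By (W1) and (W2), $w(H_l)\le3w(H_{l-1})$. ∎

If $w=0$, all graphs give the same embeddings. Otherwise we can rescale the features and the maps. **In the protocol and its proofs we therefore assume $w=1$.**

## 3 METHODS

The protocol has a resolution parameter $\theta\in(0,1]$. Put

$$\epsilon_0=\frac{\epsilon}{2L+1},\qquad N=\exp(C_0/\theta^2).$$

The server builds a layered block model one layer at a time, and then converts it into a graph. Each node sends one noisy degree, followed by two messages per layer.

### 3.1 Degree-vector collection under LDP

Node $i$ first sends $d_i+\operatorname{Lap}(1/\epsilon_0)$. Let $D_i$ be the maximum of this report and $1/\epsilon_0$, and let $W=\sum_iD_i$. These numbers are public from now on.

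Given a public coloring with $K$ colors, let $a_i\in\mathbb Z^K$ count the neighbors of $i$ in each color. The node forms the padded degree vector

$$b_i=\frac{a_i+(D_i-d_i)_+\,e_1}{\max(d_i,D_i)}\in\Delta_K.\tag{2}$$

Adding a neighbor of color $k$ raises the numerator by at most $e_k$ coordinatewise, and does not lower the denominator. The new vector thus satisfies $b_i'\le b_i+e_k/D_i$. Both are probability vectors, so

$$\|b_i'-b_i\|_1\le2/D_i.\tag{3}$$

Call a $K\times K$ matrix $S$ *admissible* if it is the Gram matrix of vectors $s_1=0,s_2,\dots,s_K$ that form a set of width at most 1. Write $\|u\|_S^2=u^TSu$. By (W1),

$$\operatorname{tr}S\le9K,\qquad\|p-p'\|_S\le3\quad\text{for }p,p'\in\Delta_K.\tag{4}$$

A *soft query* asks for $b_i$ in the seminorm $\|\cdot\|_S$. We answer it with a variant of Nikolov's Johnson–Lindenstrauss mechanism [13]. The projection, the use of Urysohn's inequality and the rate are due to him. We include a proof because we need a second-moment bound.

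**Lemma 2.** *Let $S$ be admissible and $D\ge1/\epsilon_0$. There is a randomized map $b\mapsto p$ on $\Delta_K$ with $\mathbb E\|p-b\|_S^2\le C/(\epsilon_0D)$ for every $b$. Its output laws on inputs at $\ell_1$ distance at most $2/D$ are within a factor $e^{\epsilon_0}$.*

*Proof.* Put $v(b)=\sum_kb(k)s_k$, $Q=v(\Delta_K)$ and $B=\lceil\epsilon_0D\rceil\le2\epsilon_0D$. For Gaussian $\Gamma$ as in (W4) and any unit vector $u$,

$$\mathbb E\sup_{y\in Q-Q}\langle u,\Gamma y\rangle=w(Q-Q)/\sqrt B\le2/\sqrt B.$$

Together with (W4), this lets us fix a matrix $\Gamma$ such that, for $\mu=C/\sqrt B$ and $Y=\Gamma(Q-Q)$,

$$\sup_{y\in Q-Q}\big|\|\Gamma y\|-\|y\|\big|\le\mu,\qquad\mathbb E_u\sup_{y\in Y}\langle u,y\rangle\le\mu.$$

Let $R=2B\mu/\epsilon_0$ and $\rho(z)=\inf\{t\ge0:z\in tY+R\mathbb B\}$, which may be infinite. By (W5),

$$\operatorname{vol}\{\rho\le t\}\le(R+t\mu)^B\operatorname{vol}\mathbb B\le e^{\epsilon_0t/2}\operatorname{vol}(R\mathbb B).$$

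Hence $e^{-\epsilon_0\rho}$ is integrable. Let $\xi$ have density proportional to it. Since $\rho=0$ on $R\mathbb B$,

$$\Pr[\rho(\xi)\ge t]\le\int_t^\infty\epsilon_0e^{-\epsilon_0r}e^{\epsilon_0r/2}\,dr=2e^{-\epsilon_0t/2}.$$

Every point of $Y$ has norm at most $3+\mu\le C$. Thus $\|\xi\|\le R+C\rho(\xi)$, and $\mathbb E\|\xi\|^2\le CB/\epsilon_0^2$.

Form $y=\Gamma v(b)+\xi/D$, and output a $p\in\Delta_K$ minimizing $\|\Gamma v(p)-y\|$. If $\|b-b'\|_1\le2/D$, then $D\,\Gamma(v(b)-v(b'))\in Y$. The set $Y$ is convex and symmetric, so a shift by one of its elements changes $\rho$ by at most 1. This proves privacy.

Finally, $\|\Gamma(v(p)-v(b))\|\le2\|\xi\|/D$, so $\|p-b\|_S\le\mu+2\|\xi\|/D$. The mean square of this bound is at most $C/B+CB/(\epsilon_0D)^2\le C/(\epsilon_0D)$. ∎

> **Algorithm 1: response of node $i$ in one layer**
>
> **Input:** a public coloring, $D_i$, and an admissible matrix $S$.
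>
> 1. Compute $b_i$ by (2).
> 2. *Soft report.* Apply Lemma 2 to $b_i$, with $D=D_i$.
> 3. *Hard report.* Send $\tilde b_i=b_i+\zeta_i$, where $\zeta_i$ has independent $\operatorname{Lap}(2/(\epsilon_0D_i))$ coordinates.

Each coordinate of $\zeta_i$ has variance $\sigma_i^2=8/(\epsilon_0D_i)^2\le8$.

**Theorem 1.** *A protocol in which each node sends its noisy degree and runs Algorithm 1 at most $L$ times is $\epsilon$-edge LDP.*

*Proof.* By (3), Lemma 2 and the Laplace mechanism, each of a node's at most $2L+1$ messages is $\epsilon_0$-edge LDP. ∎

### 3.2 Graph reconstruction

The server obtains $\kappa_0$ by rounding the features to a $\theta$-net of size at most $N$.

Suppose that $\kappa_0,\dots,\kappa_{l-1}$ have been built, and let $K=K_{l-1}$. Fix a network. For each receiver color $k$, let $S_k$ be the Gram matrix of the vectors

$$3^{-(l-1)}\Big[\psi_l\big(z^{l-1}(k),z^{l-1}(k')\big)-\psi_l\big(z^{l-1}(k),z^{l-1}(1)\big)\Big],\qquad k'\in[K].\tag{5}$$

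Let $\mathcal S_l$ be the closure of the set of tuples $(S_1,\dots,S_K)$, taken over all networks. This set depends only on public information.

**Proposition 1.** *The set $\mathcal S_l$ is compact and convex, and all matrices in its tuples are admissible.*

*Proof.* For a fixed network, admissibility follows from Lemma 1 and (W2). It passes to the closure, because the width $\mathbb E\max_k(S^{1/2}g)_k$ is continuous in $S$. Compactness then follows from (4).

For convexity, take two networks and $\lambda\in(0,1)$, and run them side by side as follows. First apply the isometry $x\mapsto(\sqrt\lambda x,\sqrt{1-\lambda}\,x)$, absorbed into the first layer. Then replace each pair of corresponding maps $f,f'$ by

$$(y,y')\mapsto\Big(\sqrt\lambda\,f\big(y/\sqrt\lambda\big),\ \sqrt{1-\lambda}\,f'\big(y'/\sqrt{1-\lambda}\big)\Big).$$

These maps are 1-Lipschitz, so they form a network. Its embeddings and messages concatenate the original ones with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$. Its tuple is therefore $\lambda S+(1-\lambda)S'$. ∎

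The server chooses its queries by projected gradient ascent [23] on $\mathcal S_l$. Tuples carry the Frobenius inner product, summed over their components.

> **Algorithm 2: construction of layer $l$**
>
> Write $\kappa=\kappa_{l-1}$, $T=\lceil K^5/\theta^4\rceil$ and $\gamma=\sqrt{KT}/W$. Choose any $S^1\in\mathcal S_l$.
>
> 1. Call $i$ a *hub* if $D_i>W/T$. A hub sends only its hard report. Its $p_i^l$ is the Euclidean projection of $\tilde b_i$ onto $\Delta_K$.
> 2. Split the other nodes into batches $I_1,\dots,I_T$, possibly empty, each of total $D$-weight at most $2W/T$.
> 3. For $t=1,\dots,T$:
>    - Each $i\in I_t$ runs Algorithm 1 with the matrix $S^t_{\kappa(i)}$.
>    - For each color $k$, fix a $\theta$-net of $\Delta_K$ in $\|\cdot\|_{S^t_k}$ of size at most $N$. Obtain $p_i^l$ by rounding the soft report of $i$ to the net for its color.
>    - Form the tuple $\tilde M^t$ with components
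>    $$\tilde M^t_k=\sum_{i\in I_t:\,\kappa(i)=k}D_i\big[(\tilde b_i-p_i^l)(\tilde b_i-p_i^l)^T-\sigma_i^2I\big].$$
>    - Let $S^{t+1}$ be the projection of $S^t+\gamma\tilde M^t$ onto $\mathcal S_l$.
> 4. Set $\kappa_l(i)=(\kappa(i),p_i^l)$.

The batches are found greedily, by closing a batch once its weight reaches $W/T$. The nets exist by (W1) and (W3). Hubs report together with the first batch.

After the last layer, the server scores each simple graph $G'$ on $[n]$ by

$$\Psi(G')=\sup_{\text{networks}}\Big(\sum_iD_i\|h_i^L(G')-z_i^L\|^2\Big)^{1/2}.$$

It outputs a graph $\hat G$ that minimizes $\Psi$ subject to

$$\sum_i|d_i(G')-D_i|\le4n/\epsilon_0.\tag{6}$$

If no graph satisfies (6), it outputs the empty graph. This step is post-processing, so Theorem 1 covers the whole protocol.

## 4 Utility analysis

We first state the main result. Its proof has three parts: the error of one layer, the size of the model, and the propagation of errors through a network.

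**Theorem 2.** *Let $L\ge1$, $\epsilon>0$, $\theta\in(0,1]$ and $n\ge\exp(C_08^L/\theta^2)$. For all features of width $w$ and every graph $G$ of average degree $\bar d>0$, the protocol satisfies*

$$\mathbb E\operatorname{err}_L(G,\hat G)\le C\,L\,3^L\,w\Big(\theta+\sqrt{\frac{L}{\epsilon\bar d}}\Big).$$

*It uses at most $\exp(C_08^L/\theta^2)$ rounds. With probability at least $1-1/(4n)$, it also satisfies $\sum_i|d_i(\hat G)-d_i|\le8(2L+1)n/\epsilon$.*

**Corollary 1.** *For every $n\ge2$ there is an $\epsilon$-edge LDP protocol such that, for all features and all graphs with $\bar d>0$,*

$$\mathbb E\operatorname{err}_L(G,\hat G)\le C^Lw\Big(\frac1{\sqrt{\epsilon\bar d}}+\frac1{\sqrt{\ln n}}\Big).$$

*Proof.* Take $\theta^2=C_08^L/\ln n$. If $\theta\le1$, apply Theorem 2. Otherwise any output has error at most $3^{L+1}w\le3^{L+1}w\theta$, by Lemma 1 and (W1). ∎

The supremum in (1) lies inside the expectation, so the bound covers networks trained on $\hat G$. Write $\alpha=\operatorname{err}_L(G,\hat G)$. For every network and every 1-Lipschitz loss, the degree-weighted risks on $G$ and $\hat G$ differ by at most $\alpha$. Also, reversing a logit margin of $\beta$ requires an error of at least $\beta/\sqrt2$. The nodes that have margin at least $\beta$ on $G$ and change class on $\hat G$ therefore carry at most a $2\alpha^2/\beta^2$ fraction of the total degree.

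### 4.1 Single-layer analysis

Let $b_i$ be the vector (2) for the coloring $\kappa=\kappa_{l-1}$, and define

$$\mathcal E_l=\sup_{S\in\mathcal S_l}\sum_iD_i\|b_i-p_i^l\|^2_{S_{\kappa(i)}}.$$

**Lemma 3.** *Condition on all messages sent before layer $l$. If $n\ge K^2T$, then $\mathbb E\,\mathcal E_l\le C(n/\epsilon_0+\theta^2W)$.*

*Proof.* The graph is fixed, so the conditioning fixes every $b_i$, every $D_i$ and the set $\mathcal S_l$. We drop the superscript $l$.

*Hubs.* There are fewer than $T$ hubs. For each of them, (4) gives $\|b_i-p_i\|_S^2\le9K\|\zeta_i\|^2$ for all admissible $S$. Since $D_i\sigma_i^2\le8/\epsilon_0$, their expected contribution is at most $72K^2T/\epsilon_0\le72n/\epsilon_0$.

*Other nodes.* Define the tuple $M^t$ by

$$M^t_k=\sum_{i\in I_t:\,\kappa(i)=k}D_i(b_i-p_i)(b_i-p_i)^T.$$

These nodes contribute at most $\sup_S\langle S,\sum_tM^t\rangle$, which is bounded by

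$$\sup_S\Big\langle S,\sum_t(M^t-\tilde M^t)\Big\rangle+\sup_S\sum_t\langle S-S^t,\tilde M^t\rangle+\sum_t\langle S^t,\tilde M^t\rangle.\tag{7}$$

The hard noise is independent of the soft reports. Hence $\tilde M^t$ has conditional mean $M^t$, given the earlier batches and the soft reports of batch $t$. The matrix in square brackets in Algorithm 2 has Frobenius norm at most $4+2\|\zeta_i\|^2+8\sqrt K$, whose root mean square is at most $CK$. Minkowski's inequality and (4) give

$$(\mathbb E\|\tilde M^t\|^2)^{1/2}\le CKW/T,\qquad\|S\|\le9K^{3/2}\quad\text{for }S\in\mathcal S_l.$$

The differences $M^t-\tilde M^t$ are orthogonal martingale differences. By Cauchy–Schwarz, the first term of (7) has expectation at most $CK^{5/2}W/\sqrt T$.

For the second term, projection is nonexpansive, so every $S\in\mathcal S_l$ satisfies

$$2\gamma\langle S-S^t,\tilde M^t\rangle\le\|S^t-S\|^2-\|S^{t+1}-S\|^2+\gamma^2\|\tilde M^t\|^2.$$

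Summing over $t$ bounds that term by $CK^3/\gamma+\frac\gamma2\sum_t\|\tilde M^t\|^2$. Its expectation is again at most $CK^{5/2}W/\sqrt T$. By the choice of $T$, both bounds are at most $C\theta^2W$.

For the third term, $S^t$ is fixed before batch $t$ responds. Lemma 2 and the rounding step give

$$\mathbb E\langle S^t,\tilde M^t\rangle=\sum_{i\in I_t}D_i\,\mathbb E\|b_i-p_i\|^2_{S^t_{\kappa(i)}}\le\sum_{i\in I_t}\Big(\frac C{\epsilon_0}+2\theta^2D_i\Big).$$

Summing over $t$ completes the proof. ∎

The number of colors affects how many nodes are needed, but it does not appear in the error bound. This is why the exponent of $\epsilon\bar d$ does not deteriorate with depth.

### 4.2 Size analysis

**Lemma 4.** *Always $K_l\le N^{8^l}$, and the protocol uses at most $N^{8^L}$ rounds. If $n\ge N^{8^L}$, the hypothesis of Lemma 3 holds in every layer.*

*Proof.* Since $C_0\ge2$, we have $N\ge4/\theta^4$, and hence $T\le K^5N/2$. A non-hub's new color is determined by its old color, its batch and a net point. Including hubs, there are at most $KTN+T\le K^6N^2$ new colors. Also $K^2T\le K^7N$.

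If $K\le N^{8^{l-1}}$, both quantities are at most $N^{8^l}$. The induction starts from $K_0\le N$. The number of rounds is at most $1+\frac12\sum_{l=1}^LN^{6\cdot8^{l-1}}\le N^{8^L}$. ∎

### 4.3 Network analysis

*Proof of Theorem 2.* Put $\eta=\sum_i|d_i-D_i|$. Each summand is at most $1/\epsilon_0$ plus the absolute value of that node's Laplace noise. Therefore

$$\mathbb E\eta\le2n/\epsilon_0,\qquad\mathbb EW\le n\bar d+2n/\epsilon_0,\qquad\Pr[\eta>4n/\epsilon_0]\le1/(4n),\tag{8}$$

where the last bound is Chebyshev's inequality. Lemmas 3 and 4 then give

$$\mathbb E\,\mathcal E_l\le C(n/\epsilon_0+\theta^2n\bar d).\tag{9}$$

Write $\|f\|_d^2=\sum_id_i\|f_i\|^2$, and define $\|f\|_D$ likewise with weights $D_i$.

*From the true graph to the model.* Fix any network, and let $f^l=h^l(G)-z^l$. The initial rounding gives $\|f^0\|_d\le\theta\sqrt{n\bar d}$.

In layer $l$, let $S\in\mathcal S_l$ be the tuple (5) of this network, and let $\kappa=\kappa_{l-1}$. For $d_i>0$, let $\nu_i=a_i/d_i$ be the true color distribution of $i$'s neighbors. First replace $h^{l-1}$ by $z^{l-1}$ in the layer's formula, and then replace $\nu_i$ by $p_i^l$. The Lipschitz property gives

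$$\|f_i^l\|\le2\|f_i^{l-1}\|+\frac1{d_i}\sum_{j\in\mathcal N(i)}\|f_j^{l-1}\|+3^{l-1}\Big(\|\nu_i-b_i\|_{S_{\kappa(i)}}+\|b_i-p_i^l\|_{S_{\kappa(i)}}\Big).$$

We bound the last three terms in the degree-weighted norm.

- By Jensen's inequality and the symmetry of $G$, the neighbor average has squared norm at most $\sum_i\sum_{j\in\mathcal N(i)}\|f_j^{l-1}\|^2=\|f^{l-1}\|_d^2$.
- We have $b_i=(1-\tau_i)\nu_i+\tau_ie_1$ with $\tau_i=(1-d_i/D_i)_+$, and $d_i\tau_i^2\le|d_i-D_i|$. By (4), $\sum_id_i\|\nu_i-b_i\|^2_{S_{\kappa(i)}}\le9\eta$.
- Since $d_i\le D_i+|d_i-D_i|$, (4) also gives $\sum_id_i\|b_i-p_i^l\|^2_{S_{\kappa(i)}}\le\mathcal E_l+9\eta$.

Thus $\|f^l\|_d\le3\|f^{l-1}\|_d+3^{l-1}(\sqrt{\mathcal E_l}+6\sqrt\eta)$. Iterating gives

$$\|f^L\|_d\le Z:=3^L\Big(\theta\sqrt{n\bar d}+\sum_{l=1}^L\sqrt{\mathcal E_l}+6L\sqrt\eta\Big).$$

The quantity $Z$ does not depend on the network.

*From the model to the output.* By Lemma 1, any two layer-$L$ embeddings of one network are within distance $3^{L+1}$. For differences of such embeddings, the norms $\|\cdot\|_d$ and $\|\cdot\|_D$ therefore differ by at most $3^{L+1}\sqrt\eta$. In particular, $\Psi(G)\le Z+3^{L+1}\sqrt\eta$.

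If $\eta\le4n/\epsilon_0$, then $G$ satisfies (6), so $\Psi(\hat G)\le\Psi(G)$. For every network,

$$\|h^L(G)-h^L(\hat G)\|_d\le2\Psi(G)+3^{L+1}\sqrt\eta\le2Z+3^{L+2}\sqrt\eta.$$

On the same event, (6) gives $\sum_i|d_i(\hat G)-d_i|\le8n/\epsilon_0$.

The complementary event adds at most $3^{L+1}/(4n)\le3^L\theta$ to the expected error. Divide the last display by $\sqrt{n\bar d}$, and apply (8), (9) and Jensen's inequality. The result is $CL3^L\big(\theta+1/\sqrt{\epsilon_0\bar d}\big)$, as required. The number of rounds is given by Lemma 4. ∎

## 5 LOWER BOUNDS

### 5.1 Comparison with a trusted curator

The next proof adapts the packing method of Hardt and Talwar [8].

**Theorem 3.** *Let $d\ge16$ be an integer and $1/d\le\epsilon\le(\ln d)/20$. In each case below there are features such that every $2\epsilon$-edge differentially private mechanism has the stated error on some graph of average degree at least $d$.*

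*(a) If $n\ge4d^2$, then $\mathbb E\operatorname{err}_1\ge c/\sqrt{\epsilon d}$, with features of width at most 1.*

*(b) If $n$ is sufficiently large in terms of $d$, then $\mathbb E\operatorname{err}_3\ge c/\big(\sqrt{\epsilon d}\,\ln^2(2\epsilon d)\big)$, with features in $\{0,1\}$.*

*Each bound is witnessed by one network known in advance.*

*Proof.* Let $s$ be the least integer with $s\ge16$ and $s\ln s\ge20\epsilon d$. Then $s\le d$ and $s\ln s\le C\epsilon d$. Put $t=\lceil d/s\rceil$, so that $d\le st\le2d$.

Create $t$ *anchors* for each class $(a,b)\in[s]^2$, and a separate set $U$ of $\lceil n/2\rceil$ nodes. These fit, because $s^2t\le2d^2$. Each $u\in U$ draws an independent uniform word $\omega_u\in[s]^s$. It is joined to all anchors of the classes $(a,\omega_u(a))$, for $a\in[s]$. Unused nodes stay isolated. The average degree is at least $d$.

For $r>0$, put

$$v(\omega)=\frac rs\sum_ae_{(a,\omega(a))},\qquad\delta=\frac r{2\sqrt s}.$$

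If $v(\omega)$ and $v(\omega')$ lie in one ball of radius $\delta$, the two words differ in at most $s/2$ positions. Such a ball therefore contains at most a fraction $2^ss^{-s/2}\le s^{-s/4}\le e^{-5\epsilon d}$ of the words.

Deleting the edges at $u$ changes output probabilities by a factor of at most $e^{4\epsilon d}$, and makes the output independent of $\omega_u$. Hence any estimate $y_u$ computed from the output satisfies

$$\Pr\big[\|y_u-v(\omega_u)\|\le\delta\big]\le e^{-\epsilon d}<1/2.\tag{10}$$

(a) Take $r=1/(2\sqrt{\ln s})$. Give anchors of class $(a,b)$ the feature $re_{(a,b)}$, and give all other nodes $re_{(1,1)}$. The width is at most 1. One averaging layer outputs $v(\omega_u)$ at $u$.

Apply (10) to this network's output on $\hat G$. The fraction $\chi$ of nodes in $U$ with error above $\delta$ has mean at least $1/2$. The set $U$ carries half of the total degree, so $\operatorname{err}_1\ge\delta\sqrt{\chi/2}\ge\delta\chi/\sqrt2$. Since $\delta\ge c/\sqrt{\epsilon d}$, averaging over the words proves (a).

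(b) We encode the anchor classes in the topology. Let $J=\lceil\log_2s^2\rceil$, and assign distinct $J$-bit strings to the classes. Number the pairs (position, bit) by $k=1,\dots,2J$. For each $k$, create $m=\lfloor n/(Js)\rfloor$ *digit* nodes of type $k$. Join each anchor to all digit nodes of the $J$ types in its string.

Add two pools of $4Js^2t$ nodes. Nodes in the first pool have feature 1, and all other nodes in the graph have feature 0. Join each digit node of type $k$ to $ks^2t$ nodes of the first pool. Also join it to enough nodes of the second pool to make its degree $4Js^2t$. There are at most $n/8$ digit nodes, so the construction fits for large $n$.

Each anchor has $Jm$ digit neighbors, and its number of neighbors in $U$ is binomial with mean $\lceil n/2\rceil/s$. For large $n$, with probability at least $3/4$, no anchor has more than $Jm$ neighbors in $U$. On this event, the following network outputs $v(\omega_u)$ at every $u\in U$, with $r=1/(12J^2)$.

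1. Average the features. A digit node of type $k$ obtains $k/(4J)$, and nodes of $U$ obtain 0.
2. Apply the map $0\mapsto0$, $k/(4J)\mapsto e_k/(6J)$, and average. An anchor obtains $\lambda/(6J^2)$ times the indicator of its $J$ types, for some $\lambda\in[1/2,1]$.
3. The resulting segments for different classes are at distance at least $\sqrt2\,r$. Map the segment of class $(a,b)$ to $re_{(a,b)}$, and average.

Both maps are 1-Lipschitz where defined, and extend to the whole space by Kirszbraun's theorem.

By (10), each $u$ has error above $\delta$ with probability at least $1/4$. At most $8Jnst$ edges meet digit nodes, so $U$ carries at least a $c/J$ fraction of the total degree. As in (a),

$$\mathbb E\operatorname{err}_3\ge\frac{c\,\delta}{\sqrt J}\ge\frac c{J^2\sqrt{sJ}}.$$

Finally, $sJ\le C\epsilon d$ and $J\le C\ln(2\epsilon d)$. ∎

Rescaling the features in (a) and applying Corollary 1 gives the minimax rate.

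**Corollary 2.** *Fix $L$. Let $d$ and $\epsilon$ be as in Theorem 3, and let $n\ge\max(4d^2,e^{\epsilon d})$. Over features of width at most $w$ and graphs of average degree at least $d$, the minimax value of $\mathbb E\operatorname{err}_L$ under $\epsilon$-edge LDP is $\Theta(w/\sqrt{\epsilon d})$. The constants depend only on $L$.*

### 5.2 Comparison with one-round protocols

In a one-round protocol, the randomizers may depend on the features and on public randomness, but not on other nodes' messages.

**Theorem 4.** *Let $d\ge1$ be an integer, $\epsilon>0$ and $n\ge110d^2e^{4\epsilon d}$. There are features in $\{-1,0,1\}$ such that every one-round $\epsilon$-edge LDP protocol has $\mathbb E\operatorname{err}_2\ge1/70$ on some graph of average degree at least $d$.*

*Proof.* Let $m=\lfloor(n-2d)/(4d)\rfloor\ge25de^{4\epsilon d}$. Give $d$ nodes the feature $+1$, another $d$ nodes the feature $-1$, and all others the feature 0.

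*The graph.* From the nodes of feature 0, form $d$ groups of $m$ pairs, and a separate set $U$ of $2md$ nodes. Independently in each pair, assign the hidden signs $+1$ and $-1$ in random order. Join each paired node to the $d$ nodes whose feature equals its sign.

Each $u\in U$ independently draws a uniform sign $\tau_u$ and one uniform pair from each group. It is joined to the node of sign $\tau_u$ in each chosen pair. The total degree is $8md^2\ge nd$, and $U$ carries a quarter of it.

*The network.* Average twice. Let $\bar Y$ be the mean, over the neighbors of $u$, of their numbers of other neighbors in $U$. By convexity, $\tau_uh_u^2(G)\ge d/(d+1+\bar Y)$. Since $\mathbb E\bar Y\le d$, Markov's inequality gives

$$\Pr[\tau_uh_u^2(G)\ge1/12]\ge0.9.\tag{11}$$

*The sign $\tau_u$ is hidden.* Fix the public randomness. Let $G_0$ be $G$ without the edges at $u$, and reveal $G_0$ to the server. Let $\mathbb Q$ be the joint law of $G_0$ and the messages when the protocol runs on $G_0$.

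For a set $A$ of $d$ nodes, let $r_u(A)\le e^{\epsilon d}$ be the likelihood ratio of $u$'s message under neighbor set $A$ against the empty set. For a paired node $j$, let $r_j\le e^\epsilon$ be the likelihood ratio of its message when $u$ is added to its neighbors. Under $\mathbb Q$, the function $r_u$ is independent of $G_0$. Given $G_0$ and $u$'s message, the $r_j$ are independent with mean 1.

For a choice of pairs $k\in[m]^d$, let $A_\tau(k)$ consist of their nodes of sign $\tau$. Put

$$R_\tau(k)=r_u(A_\tau(k))\prod_{j\in A_\tau(k)}r_j\ \in[0,e^{2\epsilon d}].$$

Given $\tau_u=\tau$, the server's view has density $\ell_\tau=\mathbb E_kR_\tau(k)$ with respect to $\mathbb Q$.

Suppose that $k$ and $k'$ differ in every group. Integrating out the $r_j$, which then belong to distinct nodes, gives

$$\mathbb E_{\mathbb Q}\prod_{q\in\{k,k'\}}\big(R_+(q)-R_-(q)\big)=\mathbb E_{\mathbb Q}\prod_{q\in\{k,k'\}}\big(r_u(A_+(q))-r_u(A_-(q))\big)=0.$$

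The last equality holds because swapping the hidden signs in the pairs $k$ negates one factor and preserves the other.

Independent uniform $k,k'$ agree in some group with probability at most $d/m$. Hence $\mathbb E_{\mathbb Q}(\ell_+-\ell_-)^2\le(d/m)e^{4\epsilon d}\le1/25$. The two laws are within total variation distance $1/10$, so $\Pr[\tau_uh_u^2(\hat G)>0]\le0.55$.

Together with (11), this shows that each $u$ has error at least $1/12$ with probability at least $0.35$. If $\chi$ is the fraction of such nodes in $U$, then $\operatorname{err}_2\ge\frac1{12}\sqrt{\chi/4}\ge\chi/24$. Its mean over the random graph is at least $0.35/24>1/70$. ∎

For fixed $\epsilon$ and $L\ge2$, let first $n\to\infty$ and then $d\to\infty$. On these features the error of our protocol tends to zero, while that of every one-round protocol stays at least $1/70$.

## 6 RELATED WORK

**Locally private graph reconstruction.** LDPGen [14] introduced degree vectors over server-chosen groups, with a second round after regrouping. HPGR [19] and HAGEI [21] use degree vectors for GNN training. Our hard and soft queries and our block-model viewpoint start from HPGR. Other reconstructions include DPRR [9], Blink [22], HoGS [20] and LDPGraph [3]. To our knowledge, none has a guarantee that is uniform over networks and graphs. GAP [16] perturbs the aggregations of a given architecture in the central model.

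**Private synthetic graphs and measures.** Central mechanisms can preserve all cuts [5]. Liu and Meng [12] obtain additive error $O(n\log n)$ at constant $\epsilon$ and constant relative error, and prove a matching lower bound. That error exceeds the number of edges when $d=o(\log n)$, a regime covered by Corollary 2. Private measures [2] preserve all Lipschitz statistics of one data set, at a rate whose exponent deteriorates with the dimension. Averaging over nodes before taking the supremum in (1) avoids this loss.

**Query release.** Lemma 2 is essentially due to Nikolov [13], whose mechanism answers a known workload on one data set. Learning a hard distribution over queries goes back to private boosting [4] and DualQuery [6]. We use that idea across nodes, so that each node answers only one learned query per layer.

**Regularity for GNNs.** Without privacy, regularity and compactness results for Lipschitz message passing appear in [1, 10, 15]. Our layered model is related to these and to color refinement, but it must be learned from locally private reports.

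## 7 Conclusion

At fixed depth, one locally private reconstruction of a sparse graph can serve every Lipschitz mean-aggregation network. In the range of Corollary 2, its worst-case error is within a constant factor of what a trusted curator incurs for a single averaging layer. No one-round protocol achieves this at depth two or more.

The result is information-theoretic and has several limits. The constants are exponential in the depth. At resolution $\theta=1/\sqrt{\epsilon d}$, our bound on the rounds is exponential in $8^L\epsilon d$. The final graph is found by exhaustive search. The error bound stops improving once $\epsilon d$ exceeds $\ln n$. We leave open whether an efficient protocol with few rounds can attain the same rate.
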